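# What Does Learning to Reweight Learn from Clean Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to reweight (Ren et al., 2018) protects a model from bad training examples by weighting each example according to the agreement of its gradient with that of a small validation set. However, it is not known which classifier the method learns, even when there are no bad examples. We determine this classifier for logistic regression on an unlimited stream of correctly labeled data. If every step uses the whole validation set, the iterates converge in direction to the unit vector maximizing

$$(\text{correlation with the true separator})\times(\text{margin on the validation set})^q .$$

Here $q=1$ for the published algorithm, and $q=2$ for the unnormalized rule used in its convergence analysis. Given the validation set, the limit depends on neither the input density nor the training batch size. For Gaussian inputs, unlimited training data at best halves the error of a classifier trained on the validation set alone. When the validation set is small relative to the dimension, the errors are $25\%$ and $\arctan(\sqrt2)/\pi\approx30.4\%$. In the same regime, omitting one random validation example at each step takes the error of the published algorithm to zero. We also prove a separation between full and small validation batches under label noise.

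## 1. Introduction

Large training sets are often mislabeled or imbalanced, while a few trusted examples are cheap to obtain. Ren et al. (2018) use such examples at every step of training. They compare each training gradient with the validation gradient, discard the examples for which the inner product is negative, and weight the rest in proportion to it.

Their analysis concerns the validation loss. A small validation set is fitted by many classifiers, so this leaves the test error undetermined. The authors argue that the training set supplies the missing information. They also report that the method falls slightly below ordinary training at 0% label noise, and attribute this to the sampling bias of the validation set. This suggests a question: *if the training data are perfect and unlimited, how much of that bias remains?*

One might expect it to disappear, since the model only takes gradient steps on correctly labeled examples. We show that it persists and has an exact description. The training stream and the validation set reach a compromise in the form of a Nash bargaining solution. The stream enters only through the true separator, and the validation set only through its margin. The normalization of the weights, which was introduced to control the step size, determines the exponents.

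The cause is the rectifier. The model can settle in a position where the examples it misclassifies are also rejected by the validation gradient, so that they receive no weight. This points to a remedy, which is to let the validation gradient vary. Ren et al. analyze the full validation batch and mention smaller batches as a way to save time. We prove that this choice can decide whether the method is consistent. For Gaussian inputs in dimension $d\ge3$, the full batch needs $\Omega(d/\epsilon)$ validation examples to reach error $\epsilon$. Two validation examples, sampled one at a time, give limiting error zero.

## 2. Related Work

Validation gradients are widely used to weight or select data (Ren et al., 2018; Shu et al., 2019; Killamsetty et al., 2021), with guarantees that concern optimization of the losses. The closest study of the dynamics is by Zhang et al. (2025). They treat a variant with persistent weights, for wide networks with squared loss, under a sign condition on the kernel. They prove that noisy examples are filtered until the validation residual is small, and their guarantee ends there. Ivanova & Ablin (2023) and Du et al. (2026) show that persistent weights can concentrate on a few examples. Das et al. (2026) give a quadratic example in which one-step lookahead moves domain weights the wrong way. These works do not identify the limiting classifier of the rectified rule or its test error, and we know of no other work that does.

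On separable data, gradient descent on the logistic loss converges in direction to the maximum-margin classifier (Soudry et al., 2018). Fixed positive weights do not change this limit (Byrd & Lipton, 2019; Xu et al., 2021), and Zhai et al. (2023) obtain similar conclusions for weights with positive limits. Rectified weights fall outside these results. We borrow the smoothed margin used by Lyu & Li (2020) and Ji & Telgarsky (2021), together with standard arguments from stochastic approximation (Kushner & Yin, 2003).

Maximizing a product of utilities is the bargaining solution of Nash (1950), with unequal exponents as in Kalai (1977). Navon et al. (2022) and Shamsian et al. (2023) design multi-task optimizers that solve such a problem at each step. In our setting the product is not built into the update. It emerges as the limit of the whole trajectory.

## 3. The Implicit Bias of Learning to Reweight

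This section specializes the algorithm to linear classification, illustrates it with one validation example, and states the limit in general. Proofs are in the appendices.

### 3.1. From the meta-gradient to a linear recursion

Let $d\ge2$. Inputs $x\in\mathbb R^d$ have a continuous positive density $p$ with $p(x)\le C_0e^{-c_0\|x\|}$. The clean label is $y=\operatorname{sign}(u_\star^\top x)$ for a unit vector $u_\star$, and $\operatorname{err}(\theta)$ is the probability that $\operatorname{sign}(\theta^\top x)$ differs from it. We represent an example by $z=yx$. Its loss $\log(1+e^{-\theta^\top z})$ has gradient $-s(\theta^\top z)z$, where $s(r)=1/(1+e^r)$.

The validation set is a fixed list $a_1,\dots,a_M$ of clean examples, so $u_\star^\top a_j>0$. Its average loss is $G(\theta)$ and its margin is $\Gamma(\theta)=\min_j a_j^\top\theta$. Let $u_{\rm val}$ maximize $\Gamma$ on the unit sphere, and let $\gamma=\Gamma(u_{\rm val})$. This is the direction learned by gradient descent on the validation set alone.

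Step $t$ draws $n$ fresh training examples $z_1,\dots,z_n$ and a uniformly random set $S$ of $m$ validation indices. Fresh sampling models a training set far larger than the validation set. Up to a common positive factor, the rectified meta-gradients of Ren et al. are

$$\tilde w_i=s(\theta_t^\top z_i)\,(g_S^\top z_i)_+,\qquad g_S=\frac1m\sum_{j\in S}s(\theta_t^\top a_j)\,a_j ,$$

and the update is

$$\theta_{t+1}=\theta_t+\alpha_t\sum_{i=1}^n w_i\,s(\theta_t^\top z_i)\,z_i. \tag{1}$$

We treat both choices of weights that appear in their paper.

- **Rule N** ($q=1$) is their Algorithm 1 with plain SGD: $w_i=\tilde w_i/\sum_l\tilde w_l$, with $0/0=0$.
- **Rule U** ($q=2$) is the rule in their convergence proof: $w_i=\tilde w_i/n$.

Throughout, the step sizes are deterministic, positive and bounded, and they satisfy

$$\sum_t\alpha_t=\infty,\qquad \sigma^2:=\sum_t\mathbb E\|\theta_{t+1}-\theta_t\|^2<\infty. \tag{2}$$

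For both rules, $\sum_t\alpha_t^2<\infty$ implies the second condition. For Rule U with $m=M$ and standard Gaussian inputs, a small constant step size also suffices (Appendix A).

### 3.2. Example: a single validation example

Suppose $M=1$. The examples that receive weight fill the wedge $\{z:u_\star^\top z>0,\ a_1^\top z>0\}$. Every direction between $u_\star$ and $a_1$ classifies this wedge perfectly, so none of its mistakes is ever used for training.

Theorem 2 below identifies which of these directions is selected. Its angles $\phi$ to $u_\star$ and $\phi'$ to $a_1$ satisfy $\tan\phi=q\tan\phi'$. A random isotropic example in high dimension is almost orthogonal to $u_\star$. Then $\phi+\phi'\approx90^\circ$ and $\tan^2\phi\approx q$, which gives $45^\circ$ for Rule N and $54.7^\circ$ for Rule U.

For $M>1$ the wedge moves with $\theta$, and a bounded change in $\theta$ can turn it through a constant angle. The analysis therefore needs an inequality that holds wherever the wedge happens to be.

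### 3.3. Analysis: convergence in direction

**Definition 1.** The *bargaining direction* $u_q$ maximizes $(u_\star^\top u)\,\Gamma(u)^q$ over the unit vectors $u$ with $u_\star^\top u>0$ and $\Gamma(u)>0$. We write $\rho=u_\star^\top u_q$ and $\gamma_q=\Gamma(u_q)$.

Equivalently, $u_q$ maximizes the strictly concave function $\log(u_\star^\top\theta)+q\log\Gamma(\theta)-\frac{q+1}2\|\theta\|^2$, whose maximum along each ray is at norm one. Hence $u_q$ exists, is unique, and satisfies

$$(q+1)\,u_q=\frac{u_\star}{\rho}+\frac{q\,\bar a}{\gamma_q} \tag{3}$$

for some $\bar a\in\operatorname{conv}\{a_j\}$ with $\bar a^\top u_q=\gamma_q$.

**Definition 2.** The smoothed margin $\psi$ and the potential $L$ are

$$\psi(\theta)=-\log\big(e^{MG(\theta)}-1\big),\qquad L(\theta)=\frac1{q+1}\Big(\frac{u_\star^\top\theta}{\rho}+\frac{q\,\psi(\theta)}{\gamma_q}\Big).$$

Since $\psi(\theta)\le\Gamma(\theta)\le\bar a^\top\theta$, Eq. (3) gives $L(\theta)\le u_q^\top\theta$. It is therefore enough to show that $L$ keeps up with $\|\theta\|$. Let $\alpha_tF(\theta_t)$ be the conditional mean of step (1).

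**Lemma 1.** *Suppose the training labels are clean and $m=M$. For each $\lambda\in(0,1)$ there is $R_0$ such that*

$$\nabla L(\theta)^\top F(\theta)\ \ge\ \lambda\,\frac{\theta^\top F(\theta)}{\|\theta\|}\qquad\text{whenever }\|\theta\|\ge R_0\text{ and }L(\theta)\le\lambda\|\theta\|.$$

**Theorem 2.** *Suppose the training labels are clean and $m=M$. For every clean validation set, every batch size $n$ and every starting point, almost surely $\|\theta_t\|\to\infty$ and*

$$\frac{\theta_t}{\|\theta_t\|}\longrightarrow u_q,$$

*with $q=1$ for Rule N and $q=2$ for Rule U.*

## 4. Results and Discussion

We now turn to test error. "Gaussian inputs" means $x\sim\mathcal N(0,I_d)$, for which $\operatorname{err}(\theta)=\angle(\theta,u_\star)/\pi$. "Noise level $\eta$" means that training labels of the two classes are flipped independently at rates $\eta_+$ and $\eta_-$, with $\eta=(\eta_++\eta_-)/2<1/2$. This covers the binary forms of both UniformFlip and BackgroundFlip in Ren et al.

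**Table 1.** Limiting test error for Gaussian inputs and $M=o(d)$ i.i.d. validation examples, as $d\to\infty$. All entries follow from the results below.

| Method | Clean labels | Noise level $\eta>0$ |
|---|---|---|
| Validation set alone | $50\%$ | $50\%$ |
| Rule U, $m=M$ | $30.4\%$ | at least $25\%$ |
| Rule N, $m=M$ | $25\%$ | at least $25\%$ |
| Rule N, $m<M$ | $0$ | $O_{n,\eta}(\sqrt{m/M})$ |

### 4.1. Size of the validation set

**Corollary 3.** *Let the inputs be Gaussian, and put $\varepsilon_q=\arctan(\sqrt q)/\pi$.*

*(a) For every clean validation set,*
$$\tfrac12\operatorname{err}(u_{\rm val})\le\operatorname{err}(u_q)\le\min\{\operatorname{err}(u_{\rm val}),\varepsilon_q\}.$$

*(b) For $M\le d$ i.i.d. validation examples, $\mathbb E\operatorname{err}(u_q)\ge\varepsilon_q-\frac12\sqrt{M/d}$.*

*(c) For $M\ge d$ i.i.d. validation examples and $\epsilon\le1/4$,*
$$\mathbb P\big(\operatorname{err}(u_q)\le\epsilon\big)\le\Big(\frac{2\pi e\,\epsilon M}{d-1}\Big)^{d-1}.$$

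By (a) and (b), both constants in Table 1 are exact, and the factor $1/2$ cannot be improved for Rule N. By (c), error $\epsilon$ requires $\Omega(d/\epsilon)$ validation examples. This is the order of the classical lower bound for learning from those examples alone (Long, 1995).

### 4.2. Label noise, early stopping and other weights

The lower bound extends to noisy labels, to finite times, and to all monotone functions of the rectified scores.

**Theorem 4.** *Let the inputs be Gaussian, the noise level be $\eta\in[0,1/2)$, $m=M$ and $\theta_0=0$. Let each $w_i\ge0$ be any function of $(\tilde w_1,\dots,\tilde w_n)$ that is nondecreasing in $\tilde w_i$ and vanishes when $\tilde w_i=0$. Under (2),*

$$\mathbb E\,\sup_t\,(u_\star-u_{\rm val})^\top\theta_t\ \le\ \frac{M\log2}{\gamma}+C(\sigma+\sigma^2),$$

*where $C$ depends only on the validation set. For Rules N and U, almost surely $\liminf_t\operatorname{err}(\theta_t)\ge\frac12\operatorname{err}(u_{\rm val})$.*

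Up to a bounded offset, the entire trajectory stays closer to $u_{\rm val}$ than to $u_\star$. Early stopping can escape the bound only while $\|\theta_t\|$ is at most of the order of that offset. The theorem also covers hard selection of the positive scores, or of the largest few positive scores.

### 4.3. Size of the validation batch

Let $\Pi_S$ be the orthogonal projection onto $\operatorname{span}\{a_j:j\in S\}$, and let $\mu=\|\mathbb E_S\Pi_S\|_{\rm op}$.

**Theorem 5.** *Consider Rule N.*

*(a) Suppose the training labels are clean, and that $u_\star$ and some $m+1$ validation examples are linearly independent. Then $\theta_t/\|\theta_t\|\to u_\star$ almost surely. For i.i.d. validation examples, the hypothesis of independence holds almost surely whenever $m\le\min\{M-1,d-2\}$.*

*(b) For Gaussian inputs and noise level $\eta\in(0,1/2)$, almost surely*
$$\limsup_t\operatorname{err}(\theta_t)\le C(n,\eta)\sqrt\mu .$$
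*For $M\le d/16$ i.i.d. validation examples, $\mu\le9m/M$ with probability at least $1-2e^{-d/32}$.*

In (a), each validation batch conceals the mistakes of a cone of classifiers. These cones have only the true direction in common, so every other direction is corrected by some batch.

**Scope.** The results concern linear classifiers without intercept, and we give no convergence rates or experiments. They do not predict the size of the gap observed with deep networks. Theorem 5 shows that small batches remove or reduce the harm caused by reweighting. It does not claim an advantage over unweighted SGD. Rule N with a constant step size, and a matching lower bound in Theorem 5(b), remain open.

## 5. Conclusion

On clean data and with the full validation batch, learning to reweight maximizes a product of true correlation and validation margin. Weight normalization changes the exponent in this product, and subsampling the validation set can remove the bias altogether. Both choices therefore affect which classifier is learned. It would be interesting to know whether a similar product describes homogeneous deep networks.

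## A. The mean update

We write $R=\|\theta\|$, $r=\theta^\top z$, $z_0=u_\star^\top z$ and $v_S=g_S/\|g_S\|$. Note that $u_\star^\top v_S>0$. When $m=M$ we drop the index $S$. Positive constants $c,C$ may change from line to line.

**The drift.** By exchangeability of the batch,

$$F=\mathbb E_S[\kappa_SF_S],\qquad F_S=\mathbb E_z\big[\Psi(r,v_S^\top z)\,z\big].$$

Here $\Psi(r,h)=0$ for $h\le0$, and for $h>0$ we have

$$\text{N:}\ \ \kappa_S=1,\ \ \Psi=n\,s(r)\,\mathbb E_W\frac{s(r)h}{s(r)h+W};\qquad\quad\text{U:}\ \ \kappa_S=\|g_S\|,\ \ \Psi=s(r)^2h,$$

where $W=\sum_{i=2}^n s(\theta^\top z_i)(v_S^\top z_i)_+$. Put $K_0=\max\{1,\sup_{\|u\|=1}\mathbb E|u^\top x|\}$, which equals one for Gaussian inputs. Since $\mathbb EW\le(n-1)K_0$, Jensen's inequality shows that both rules satisfy

$$\frac{s(r)^2h}{h+K_0}\le\Psi(r,h)\le n\,s(r)\,h^{q-1}\qquad(h>0). \tag{4}$$

In particular, $F$ is bounded.

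On the ball of radius $1/2$ about $u_\star+v_S$, both $z_0$ and $v_S^\top z$ are at least $1/2$. By (4), $\kappa_Sv_S^\top F_S$ is therefore bounded below by a positive constant on each bounded set of $\theta$. With clean labels $z_0>0$ always, so the same holds for $u_\star^\top F$.

**The smoothed margin.** Call a function *regular* if its gradient is bounded and Lipschitz. Expanding $e^{MG}=\prod_j(1+e^{-\theta^\top a_j})$ gives

$$\psi(\theta)=-\log\sum_{T\ne\emptyset}e^{-\theta^\top a_T},\qquad a_T=\sum_{j\in T}a_j .$$

Thus $\psi$ is regular, and $\nabla\psi$ is the mean of $a_T$ under the corresponding Gibbs distribution. It follows that $u^\top\nabla\psi\ge\Gamma(u)$ whenever $\Gamma(u)\ge0$. The entropy of this distribution is $\theta^\top\nabla\psi-\psi$, which is at most $M\log2$. Finally, $\psi$ is a decreasing function of $G$. For $m=M$ we obtain

$$\nabla\psi=kv\ \text{ with }\ k\ge\gamma,\qquad k\,u_q^\top v\ge\gamma_q,\qquad\theta^\top\nabla\psi-M\log2\le\psi(\theta)\le\Gamma(\theta). \tag{5}$$

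We also use that $\gamma u_{\rm val}$ is the point of least norm in $\operatorname{conv}\{a_j\}$, so that $\Gamma(\theta)\le\gamma\,u_{\rm val}^\top\theta$.

**Lemma 6.** *Let $D$ satisfy $\|\nabla D\|\le\Lambda$ and have $\beta$-Lipschitz gradient. Write $\dot D=\nabla D^\top F$.*

*(a) If $b\ge D(\theta_0)$ and $\dot D\le0$ on $\{D>b\}$, then $\mathbb E\sup_tD(\theta_t)\le b+5\Lambda\sigma+\beta\sigma^2/2$.*

*(b) Almost surely, if $\dot D(\theta_t)\le-c<0$ for all large $t$ with $D(\theta_t)>b$, then $\limsup_tD(\theta_t)\le b$.*

*(c) If $\dot D$ has a positive lower bound on every bounded set, then $\|\theta_t\|\to\infty$ almost surely.*

*Proof.* Let $\Delta_t=\theta_{t+1}-\theta_t$. Then

$$D(\theta_{t+1})-D(\theta_t)=\alpha_t\dot D(\theta_t)+\nu_t,$$

where $\nu_t$ is the martingale difference $\nabla D(\theta_t)^\top(\Delta_t-\alpha_tF(\theta_t))$ plus a remainder of size at most $\beta\|\Delta_t\|^2/2$. By (2), almost surely $\Delta_t\to0$, and both $\sum\nu_t$ and $\sum(\Delta_t-\alpha_tF(\theta_t))$ converge. Doob's inequality gives

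$$\mathbb E\sup_{t'\le t}\Big|\sum_{i=t'}^t\nu_i\Big|\le4\Lambda\sigma+\beta\sigma^2/2 .$$

Also $\mathbb E\sup_t\|\Delta_t\|\le\sigma$.

For (a), sum the increments since the last time at which $D\le b$. The first is at most $\Lambda\sup_t\|\Delta_t\|$, and each later one is at most $\nu_i$.

For (b), we have $D(\theta_t)\le b$ infinitely often, because $\sum\alpha_t=\infty$. The same decomposition then bounds the later excesses over $b$ by quantities tending to zero.

For (c), if $\sum\alpha_t\dot D(\theta_t)=\infty$, then $D(\theta_t)\to\infty$ and so $\|\theta_t\|\to\infty$. Suppose the sum is finite. Since $F$ is bounded and the martingale converges, after a late visit to a given ball the iterates remain in a fixed larger ball until $\sum\alpha_t$ has grown by one. This adds a fixed positive amount to $\sum\alpha_t\dot D(\theta_t)$. Each ball is therefore visited only finitely often. ∎

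**Lemma 7.** *Suppose the labels are clean. Then $\theta^\top F_S\le nK_0$. For each $\delta\in(0,1]$ there is $c>0$ such that $\theta^\top F_S\le nK_0-cR$ whenever $\theta/R$ is at distance at least $\delta$ from $\operatorname{cone}(u_\star,v_S)$.*

*Proof.* We have $\theta^\top F_S=\mathbb E[\Psi r_+]-\mathbb E[\Psi r_-]$. The first term is at most $nK_0$, by (4) and $r_+s(r)\le1$.

Let $u=\theta/R$, and let $\xi$ be the unit vector pointing to $u$ from its projection on the cone. Then $\xi^\top u_\star\le0$, $\xi^\top v_S\le0$ and $\xi^\top u\ge\delta$. On the ball of radius $\delta/8$ about $-\xi+\frac\delta4(u_\star+v_S)$,

$$z_0\ge\delta/8,\qquad v_S^\top z\ge\delta/8,\qquad u^\top z\le-\delta/4,\qquad\|z\|\le2 .$$

There, both the density of $z$ and $\Psi$ are bounded below. Hence $\mathbb E[\Psi r_-]\ge cR$. ∎

**Constant step sizes.** Consider Rule U with $m=M$ and Gaussian inputs, and let $\mathcal T=\mathbb E_z[s(r)^2(g^\top z)_+^2]$. We claim that

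$$\mathbb E_z[s(r)^2(g^\top z)_+^2\|z\|^2]\le4(d+2)\,\mathcal T .$$

The norm of $z$ is independent of its direction, and $\mathbb E\|z\|^4=(d+2)\mathbb E\|z\|^2$. On rays with $r\ge0$, the factor $s(r)$ is nonincreasing in $\|z\|$, so Chebyshev's association inequality applies. On the other rays, $1/2\le s(r)\le1$. This proves the claim, and so $\mathbb E[\|\Delta_t\|^2\mid\theta_t]\le4(d+2)\alpha^2\mathcal T(\theta_t)$.

The gradient of $G$ is Lipschitz with constant $\max_j\|a_j\|^2/4$. For $\alpha\le1/((d+2)\max_j\|a_j\|^2)$ we obtain

$$\mathbb E[G(\theta_{t+1})\mid\theta_t]\le G(\theta_t)-\alpha\mathcal T(\theta_t)/2 .$$

Thus $\sum_t\mathbb E\mathcal T(\theta_t)<\infty$, and (2) holds.

## B. Convergence to the bargaining direction

*Proof of Lemma 1.* Suppose the inequality fails along a sequence of points $\theta$ with $R\to\infty$ and $L(\theta)\le\lambda R$. We pass to subsequences freely, and all constants are uniform along the sequence. Put

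$$z_1=v^\top z,\qquad I_0=\mathbb E[\Psi z_0],\qquad I_1=\mathbb E[\Psi z_1],\qquad I=\mathbb E[\Psi r].$$

After cancelling $\kappa$, the failure reads

$$\frac1{q+1}\Big(\frac{I_0}\rho+\frac{qkI_1}{\gamma_q}\Big)<\frac{\lambda I}R. \tag{6}$$

In particular, $I>0$ and $I_0,I_1\le CI/R$. We may assume that $\theta/R\to u$, $v\to v_\infty$ and $k\to k_\infty$.

*Step 1: the wedge does not degenerate.* Since $I>0$, Lemma 7 gives $u\in\operatorname{cone}(u_\star,v_\infty)$. If $v_\infty=u_\star$, then $u=u_\star$, and (5) gives

$$\liminf\frac{L(\theta)}R\ge\frac1{q+1}\Big(\frac1\rho+\frac{qk_\infty}{\gamma_q}\Big)\ge1 .$$

This contradicts $L\le\lambda R$. As $u_\star^\top v_\infty\ge0$, the vectors $u_\star$ and $v_\infty$ are linearly independent.

Let $\zeta$ be the component of $z$ orthogonal to $u_\star$ and $v$, expressed in orthonormal bases that converge along the sequence. For $d=2$ it is absent. Write $\theta=Au_\star+Bv+\omega$ with $\omega\perp u_\star,v$, so that

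$$r=Az_0+Bz_1+\omega^\top\zeta .$$

On $z_0>0$, the density $f$ of $(z_0,z_1,\zeta)$ is $p(z)+p(-z)$ times a Jacobian with a positive finite limit. It is bounded below on bounded sets and is at most $Ce^{-c_0\|z\|}$. It converges locally uniformly to a continuous $f_\infty$, and $f_\infty(0,0,\cdot)$ is positive and even.

On $z_1>0$, write $\Psi=\chi\,s(r)^qz_1^{q-1}$. For Rule U, $\chi=1$. For Rule N,

$$n\ge\chi\ge n\,\mathbb P(W=0)=n\,\mathbb P(v^\top z\le0)^{n-1}\ge c,$$

because $v_\infty\ne u_\star$.

*Step 2: $\omega$ is bounded, and $A$ and $B$ are of order $R$.* Define

$$\tau=1+A_-+B_-+\|\omega\|,\qquad\ell_0=\frac\tau{\tau+A_+},\qquad\ell_1=\frac\tau{\tau+B_+},\qquad V=\ell_0\ell_1^q .$$

Let $K=\max\{2,2/c_0\}$. We have $r_+s(r)\le Ce^{-r/(K\tau)}$. On the wedge $z_0,z_1>0$, we also have $r\ge A_+z_0+B_+z_1-\tau\|z\|$ and $3\|z\|\ge z_0+z_1+\|\zeta\|$. Therefore

$$\mathbb E[\Psi r_+]\le C\int_{z_0,z_1>0}z_1^{q-1}\exp\Big(-\frac{A_+z_0+B_+z_1}{K\tau}-\frac{c_0}6\big(z_0+z_1+\|\zeta\|\big)\Big)\le CV. \tag{7}$$

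Suppose $\tau\ge4$. Then one of $A_-$, $B_-$, $\|\omega\|$ is at least $\tau/4$. Start from the box

$$0<z_0\le\ell_0/32,\qquad0<z_1\le\ell_1/32,\qquad\|\zeta\|\le1/32,$$

on which each of the three terms of $r$ is at most $\tau/32$. Replace the constraint that corresponds to the large coefficient by, respectively,

$$z_0\in[\tfrac12,1],\qquad z_1\in[\tfrac12,1],\qquad\text{or}\qquad\|\zeta\|\le1,\ \ \omega^\top\zeta\le-\tfrac12\|\omega\| .$$

On the resulting set $r\le-\tau/16$, so $\mathbb E[\Psi r_-]\ge c\tau V$. Since $I>0$, comparison with (7) shows that $\tau$ is bounded.

On the box $0<z_0\le\ell_0$, $0<z_1\le\ell_1$, $\|\zeta\|\le1$, we now have $r\le3\tau\le C$. Hence $I_0\ge c\ell_0V$ and $I_1\ge c\ell_1V$. But (6) and (7) give $I_0,I_1\le CV/R$. Thus $\ell_0,\ell_1\le C/R$, which means that eventually $cR\le A,B\le R$. We may assume that

$$A/R\to A_\infty>0,\qquad B/R\to B_\infty>0,\qquad\omega\to\omega_\infty .$$

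In particular, $u=A_\infty u_\star+B_\infty v_\infty$.

*Step 3: the scaling limit.* Substitute $y_0=Az_0$ and $y_1=Bz_1$.

For Rule N, we have $BW\to0$ almost surely. Indeed, an example with $v_\infty^\top z_i<0$ eventually contributes zero to $W$. An example with $v_\infty^\top z_i>0$ has $u^\top z_i>0$, so its contribution is exponentially small in $R$. It follows that

$$\chi=n\,\mathbb E_W\frac{s(r)y_1}{s(r)y_1+BW}\to n$$

pointwise. For either rule, then, $\chi$ tends to a positive constant $\chi_\infty$.

For every $\epsilon\in(0,1]$ we have $s(r)\le e^{-\epsilon r}\le e^{-\epsilon(y_0+y_1)+\epsilon C\|\zeta\|}$. For small $\epsilon$, the tail bound on $f$ therefore justifies dominated convergence:

$$AB^q\,(AI_0,\ BI_1,\ I)\longrightarrow\int\big(y_0,\ y_1,\ y_0+y_1+\omega_\infty^\top\zeta\big)\,dQ,$$

where, on $y_0,y_1>0$,

$$dQ=\chi_\infty\,s(y_0+y_1+\omega_\infty^\top\zeta)^q\,y_1^{q-1}f_\infty(0,0,\zeta)\,dy_0\,dy_1\,d\zeta .$$

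Let $J=\int(y_0+y_1)\,dQ>0$. Given $y_0+y_1$ and $\zeta$, the ratio $y_1/(y_0+y_1)$ has density $qt^{q-1}$ on $[0,1]$. Hence

$$\int y_0\,dQ=\frac J{q+1},\qquad\int y_1\,dQ=\frac{qJ}{q+1}.$$

Since $s$ is decreasing, pairing $\zeta$ with $-\zeta$ gives $\int\omega_\infty^\top\zeta\,dQ\le0$.

*Step 4: the contradiction.* Put $X=\rho A_\infty$ and $Y=\gamma_qB_\infty/k_\infty$. Multiplying (6) by $RAB^q/J$ and taking the limit gives

$$\frac1X+\frac{q^2}Y\le\lambda(q+1)^2 .$$

By (5), $X+Y\le u_q^\top u\le1$. The Cauchy–Schwarz inequality then shows that the left side is at least $(q+1)^2$. This contradicts $\lambda<1$. ∎

*Proof of Theorem 2.* Lemma 6(c), applied to $u_\star^\top\theta$, gives $\|\theta_t\|\to\infty$.

Fix $\lambda\in(0,1)$, and let $D=\lambda\sqrt{1+R^2}-L$, which is regular. For large $b$, the inequality $D>b$ implies both $R\ge R_0$ and $L\le\lambda R$. At such points $\dot D\le0$. This follows from Lemma 1 if $\theta^\top F>0$, and from $\nabla L^\top F>0$ otherwise.

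By Lemma 6(a), $\sup_tD(\theta_t)<\infty$ almost surely. Consequently,

$$\liminf_t\frac{u_q^\top\theta_t}{\|\theta_t\|}\ge\liminf_t\frac{L(\theta_t)}{\|\theta_t\|}\ge\lambda .$$

Let $\lambda\to1$ along a sequence. ∎

## C. Test error with the full validation batch

*Proof of Corollary 3.* Let $\phi=\angle(u_q,u_\star)$, $\phi'=\angle(u_q,\bar a)$ and $\phi_{\rm val}=\angle(u_{\rm val},u_\star)$.

(a) By optimality, $\rho\gamma_q^q\ge(u_\star^\top u_{\rm val})\gamma^q$. As $\gamma_q\le\gamma$, we get $\phi\le\phi_{\rm val}$. The inner product of (3) with $u_\star$ gives $(q+1)\rho>1/\rho$, that is, $\tan^2\phi<q$. These are the two upper bounds.

By (3), the vector $q\bar a/\gamma_q$ has component $q$ along $u_q$, and its orthogonal component has length $\tan\phi$. Hence $\tan\phi'=\tan\phi/q$. Moreover,

$$\cos\phi'=\frac{\gamma_q}{\|\bar a\|}\le\frac{\gamma_q}\gamma\le u_{\rm val}^\top u_q .$$

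The triangle inequality on the sphere now gives

$$\phi_{\rm val}\le H(\phi):=\phi+\arctan\frac{\tan\phi}q\le2\phi .$$

(b) We have $H'\ge1$ and $H(\arctan\sqrt q)=\pi/2$. Therefore

$$\arctan\sqrt q-\phi\le\frac\pi2-\phi_{\rm val}\le\frac\pi2\cos\phi_{\rm val}.$$

The vector $u_{\rm val}$ lies in the span of the validation inputs, which is a uniformly random subspace of dimension $M$. Hence $\mathbb E\cos^2\phi_{\rm val}\le M/d$, and the claim follows.

(c) By (a), it suffices to bound $\mathbb P(\phi_{\rm val}\le2\pi\epsilon)$. By rotation invariance, we may draw $u_\star$ uniformly from the sphere, independently of the inputs. Given the inputs, $u_{\rm val}$ is determined by their labels. Homogeneous halfspaces induce at most

$$2\sum_{i=0}^{d-1}\binom{M-1}i\le2\Big(\frac{eM}{d-1}\Big)^{d-1}$$

labelings of $M$ points (Cover, 1965). A spherical cap of angular radius $t\le\pi/2$ has measure at most $\frac12\sin^{d-1}t$. A union bound over the labelings completes the proof. ∎

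*Proof of Theorem 4.* Let $\varphi$ be the standard Gaussian density. At noise level $\eta$, the density of $z$ is

$$2(1-\eta)\varphi(z)\ \text{ on }z_0>0,\qquad2\eta\,\varphi(z)\ \text{ on }z_0<0. \tag{8}$$

Averaging over the rest of the batch gives $F=\mathbb E[\Psi(r,v^\top z)z]$ for a function $\Psi\ge0$ that may depend on $\theta$. By the hypothesis on the weights, $\Psi(r,h)$ is nonincreasing in $r$, nondecreasing in $h$, and zero for $h\le0$.

Take $D=u_\star^\top\theta-\psi(\theta)/\gamma$ and $b=M\log2/\gamma$. Then $D(0)\le b$ and $D\ge(u_\star-u_{\rm val})^\top\theta$. Write

$$\xi=-\nabla D=\bar kv-u_\star,\qquad\bar k=k/\gamma\ge1 .$$

If $D>b$, then (5) gives $\xi^\top\theta\le b-D<0$. We claim that $\xi^\top F\ge0$ at such points.

Pair the points $z^\pm=z^\circ\pm t\xi$, where $z^\circ\perp\xi$ and $t>0$. Then $\theta^\top z^+\le\theta^\top z^-$. Also $v^\top z^+\ge v^\top z^-$, because $v^\top\xi\ge0$. So $\Psi$ is at least as large at $z^+$ as at $z^-$.

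If $\Psi$ is positive at $z^-$, then $v^\top z^->0$, and

$$u_\star^\top z^+=\bar k\,v^\top z^+-t\|\xi\|^2=\bar k\,v^\top z^-+t(\bar k^2-1)>0 .$$

Since $\|z^+\|=\|z^-\|$, the density (8) is then also at least as large at $z^+$ as at $z^-$. Every pair contributes nonnegatively to $\xi^\top F$, which proves the claim.

Lemma 6(a), whose proof uses only (2), now gives the stated bound.

For Rules N and U, Lemma 6(c) applied to $\psi$ gives $\|\theta_t\|\to\infty$. Every limit direction $u$ therefore satisfies $u_\star^\top u\le u_{\rm val}^\top u$. By the triangle inequality, $\angle(u,u_\star)\ge\phi_{\rm val}/2$. ∎

## D. Test error with validation mini-batches

*Proof of Theorem 5(a).* Let $\mathcal C_S$ be the cone generated by $u_\star$ and $\{a_j:j\in S\}$. It contains $\operatorname{cone}(u_\star,v_S)$. Consider the subsets of size $m$ of the $m+1$ independent examples. Each example is missing from one of them, so uniqueness of coefficients shows that $\bigcap_S\mathcal C_S$ is the ray through $u_\star$.

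Fix $\lambda\in(0,1)$. By compactness, there is $\delta>0$ such that every unit vector $u$ with $u_\star^\top u\le\lambda$ is at distance at least $\delta$ from some $\mathcal C_S$. Lemma 7 gives

$$\theta^\top F\le nK_0-cR\Big/\binom Mm\qquad\text{whenever }u_\star^\top\theta\le\lambda R .$$

Since $u_\star^\top F>0$, the function $D=\lambda\sqrt{1+R^2}-u_\star^\top\theta$ has $\dot D\le0$ on $\{D>b\}$ for large $b$. Lemma 6(a) gives $\sup_tD(\theta_t)<\infty$, and Lemma 6(c) applied to $u_\star^\top\theta$ gives $\|\theta_t\|\to\infty$. Hence $\liminf_tu_\star^\top\theta_t/\|\theta_t\|\ge\lambda$. Let $\lambda\to1$. ∎

*Proof of Theorem 5(b).* In this proof, constants depend only on $n$ and $\eta$. We may assume $\mu\le1/8$, since otherwise the bound is trivial. For every unit vector $u$ we have $\mathbb E_S(u^\top v_S)^2\le\mu$. Differentiating the formula for $\Psi$, with the law of $W$ held fixed, gives

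$$(1-s(r))\,\Psi\le-\partial_r\Psi\le2\Psi. \tag{9}$$

*Step 1: the norm is bounded.* Let $u=\theta/R$. By Markov's inequality, at least half of the batches $S$ have $|u^\top v_S|\le1/2$. For these, (8) shows that the event $\{v_S^\top z\ge1,\ u^\top z\le-1\}$ has probability at least $c$. On this event $\Psi\ge1/8$ by (4). Hence $\theta^\top F\le n-cR$. Lemma 6(b), applied to $\sqrt{1+R^2}$, shows that eventually $R\le K$ for some $K=K(n,\eta)$.

Assume $R\le K$ from now on. Since $u_\star^\top v_S>0$, the set

$$\mathcal E=\{z_0\ge1,\ v_S^\top z\ge1,\ |r|\le3K\}$$

has Gaussian measure at least $\Phi(-1)^2-2\Phi(-3)>0.02$, where $\Phi$ is the normal distribution function. On $\mathcal E$, both $\Psi$ and $1-s(r)$ are at least $c$.

*Step 2: the orthogonal component is small.* Write $\theta=Au_\star+B\xi$, where $B\ge0$ and $\xi\perp u_\star$ is a unit vector. Split $\xi=\xi_1+\xi_2$, with $\xi_1$ the projection on $\operatorname{span}(u_\star,v_S)$. Treating the cases $(u_\star^\top v_S)^2\le1/2$ and $(u_\star^\top v_S)^2>1/2$ separately gives

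$$\|\xi_1\|^2\le2(\xi^\top v_S)^2+2(u_\star^\top v_S)^2 .$$

Thus $\mathbb E_S\|\xi_1\|^2\le4\mu\le1/2$.

Since $\Psi\le n$, we have $\xi_1^\top F_S\le n\|\xi_1\|$. Moving along $\xi_2$ changes neither $z_0$ nor $v_S^\top z$. Gaussian integration by parts, (9) and the set $\mathcal E$ therefore give

$$\xi_2^\top F_S=B\|\xi_2\|^2\,\mathbb E[\partial_r\Psi]\le-cB\|\xi_2\|^2 .$$

Averaging over $S$ yields $\xi^\top F\le2n\sqrt\mu-cB/2$. Lemma 6(b), applied to $\sqrt{1+B^2}$, gives $\limsup_tB_t\le C\sqrt\mu$.

*Step 3: the true component stays positive.* Pair each $z$ having $z_0>0$ with its reflection $z-2z_0u_\star$. The reflection decreases $v_S^\top z$ and changes $r$ by $-2Az_0$. By (9) and monotonicity in $h$, it multiplies $\Psi$ by at most $e^{4A_+z_0}$. Using (8),

$$u_\star^\top F_S\ge2(1-2\eta)\int_{z_0>0}z_0\Psi\,\varphi-n\int_{z_0>0}z_0\big(e^{4A_+z_0}-1\big)\varphi .$$

The first term is at least $c$, by the contribution of $\mathcal E$. The second depends only on $A_+$ and tends to zero with it. Hence there is $A_{\min}=A_{\min}(n,\eta)>0$ such that $u_\star^\top F\ge c/2$ whenever $A\le A_{\min}$. Lemma 6(b), applied to $-u_\star^\top\theta$, gives $\liminf_tA_t\ge A_{\min}$. Together with Step 2,

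$$\limsup_t\operatorname{err}(\theta_t)\le\limsup_t\frac{B_t}{\pi A_t}\le C\sqrt\mu .$$

*Step 4: the value of $\mu$.* The singular values of an $M\times d$ standard Gaussian matrix lie within $\sqrt M+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Multiplying the rows by their labels does not change them. For $M\le d/16$ and $t=\sqrt d/4$, they lie in $[\sqrt d/2,\,3\sqrt d/2]$.

On this event, the Gram matrix of every batch has least eigenvalue at least $d/4$. So for every unit vector $u$,

$$\mathbb E_S\|\Pi_Su\|^2\le\frac4d\,\mathbb E_S\sum_{j\in S}(a_j^\top u)^2\le\frac4d\cdot\frac mM\cdot\frac{9d}4=\frac{9m}M .\qquad∎$$
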